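\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Props}{\mathbb{P}}
\newcommand{\would}{\mathrel{\Box\!\!\rightarrow}}
\newcommand{\might}{\mathrel{\Diamond\!\!\rightarrow}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Endo}{\mathit{end}}
\newcommand{\But}{\mathsf{But}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\lequ}{\leftrightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Actual Cause via Lewisian Counterfactuals:\\
A Counterexample and a Short Proof of a Corrected Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Aguilera-Ventura, Liu, Lorini and Rozplokhas (2025), which expresses Halpern's actual cause by a formula built from Lewisian counterfactuals. The theorem is false as stated: both implications fail in the rock-throwing model of that paper. We prove that it becomes true after either of two changes: i) the formula is kept, and the similarity relation compares two states on an equation only when they agree on its inputs; or ii) the relation is kept, and a propositional condition is added to the antecedents. Both versions cover all finite acyclic systems of Boolean equations, all nonempty conjunctions of endogenous literals as causes, and all propositional effects over the variables of the system. They share one short, self-contained proof.
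\end{abstract}

\section{Introduction}

Counterfactual reasoning has two standard formal treatments. Lewis \cite{Lewis73} evaluates a conditional at the most similar worlds in which its antecedent holds. The structural equation approach evaluates it by intervening on a causal model \cite{GallesPearl}. Halpern's definition of actual cause \cite{Halpern15} belongs to the second tradition, and it is natural to ask whether the first can express it.

Aguilera-Ventura, Liu, Lorini and Rozplokhas \cite{ALLR} propose a positive answer. Their states consist of a causal base and a valuation, and a state is closer to the actual one if it loses fewer laws and changes fewer facts, in the sense of inclusion. Their main result \cite[Theorem~12]{ALLR} says that, for acyclic systems of equations, actual cause is defined by one might-conditional together with a family of would-conditionals.

Our aim was to simplify the proof of that theorem. We cannot prove it as stated, because \emph{it is false}. Suppose that Suzy's rock had not hit the bottle. One way to arrange this is to break the law linking her throw to the hit. Another is to keep that law and break the one linking her decision to her throw. The similarity relation of \cite{ALLR} leaves these two options incomparable. So, had she not hit the bottle, she might not have thrown, and the formula counts the hit as a cause of the throw. We show that such a failure occurs exactly when some equation still depends on endogenous variables once the exogenous ones are fixed at their actual values.

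What we prove instead is a corrected theorem for the same class of systems and the same notion of actual cause, with causes taken to be nonempty. One version alters a single clause of the similarity relation. The other leaves the semantics untouched and strengthens the antecedents. The proof rests on one notion. Call a variable a \emph{miracle} of a valuation if it neither has its actual value nor obeys its equation. Each side of the corrected equivalence says that the cause is true and that its variables form a minimal set of miracles with which the effect can be made false. Unlike the argument in \cite{ALLR}, ours needs no imported results on interventions, no merging of causal bases, and no monotonicity principles for the conditional.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:framework} introduces the two similarity relations. Section~\ref{sec:cause} contains the counterexample and the corrected theorem. The counterexample is checked on the spot; the other proofs are in the appendices.

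\section{Related Work}\label{sec:related}

The two-component states are due to Lorini \cite{Lorini23}, and the rendering of Halpern's definition in this setting to de Lima and Lorini \cite{deLima}. The original similarity relation and the defining formula come from \cite{ALLR}, as does the idea that a might-conditional can absorb Halpern's choice of variables to hold fixed. We also reuse two steps of their argument: holding fixed every variable that a counterfactual state leaves unchanged, and examining a causally earliest disagreement between two valuations. We know of no earlier correction or alternative proof of their theorem.

Galles and Pearl \cite{GallesPearl} and Halpern \cite{Halpern13} compare causal models with closest-world structures. Halpern and Pass \cite{HalpernPass} define actual cause in such structures and recover Halpern's definition in those that correspond suitably to recursive causal models. Their definition quantifies over a true side condition to be held fixed, a quantifier that the formula studied here avoids. They also point out that closest-world semantics can change the ancestors of a variable. Woydt et al.\ \cite{Woydt} test Halpern's counterfactual condition by looking for a suitable configuration of the variables. Our Lemma~\ref{lem:but} is an elementary reformulation of the same kind.

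The word `miracle' and the concern with backtracking come from Lewis \cite{Lewis79}. Assessing each variable in the light of its parents is also a familiar idea. It appears in Hiddleston's causal breaks \cite{Hiddleston}, although his semantics allows backtracking, and in CP-nets \cite{CPnets}, whose improving flips resemble the one-variable change in our proof of Lemma~\ref{lem:might}.

\section{Formal Framework}\label{sec:framework}

This section recalls the semantics and language of \cite{ALLR} and adds the modified similarity relation.

\subsection{Semantics}

Fix a countably infinite set $\Props$ of atoms. We write $\Props(\cdot)$ for the atoms occurring in a formula or a set of formulas, and $\Delta$ for symmetric difference.

\begin{definition}[State]
A state is a pair $S=(C,V)$ consisting of a set $C$ of propositional formulas, the causal base, and a valuation $V\subseteq\Props$ satisfying all of them.
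\end{definition}

An \emph{equation for $p$} is a propositional formula $p\lequ\theta$ with $p\notin\Props(\theta)$. Its \emph{inputs} are the atoms of $\theta$. The notion is syntactic: $p\lequ q$ is an equation for $p$ and not for $q$. Formulas other than equations have no inputs.

\begin{definition}[Similarity]
Let $S=(C,V)$, $S'=(C',V')$ and $S''=(C'',V'')$ be states. The original relation $S''\preceq_S S'$ holds if
\[
V\Delta V'\subseteq V\Delta V''\quad\text{and}\quad C\cap C''\subseteq C'.
\]
The local relation $S''\preceq^{\loc}_S S'$ holds if $V\Delta V'\subseteq V\Delta V''$ and $C'$ contains every formula of $C\cap C''$ on whose inputs $V'$ and $V''$ agree.
\end{definition}

In both cases we say that $S'$ is \emph{at least as close} to $S$ as $S''$ is, and \emph{strictly closer} if in addition the converse fails. The only difference is the proviso on inputs. Under the local relation, a state gains no advantage over another by preserving an equation at different input values.

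\subsection{Language}

Formulas are given by
\[
\varphi ::= p\mid\top\mid\triangle\omega\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\would\varphi,
\]
with $\omega$ propositional, and $\varphi\might\psi$ abbreviates $\neg(\varphi\would\neg\psi)$. As in \cite[Theorem~12]{ALLR}, conditionals range over the set of all states.

\begin{definition}[Satisfaction]
For $S=(C,V)$, we put $S\models p$ iff $p\in V$, and $S\models\triangle\omega$ iff $\omega\in C$. Boolean connectives are classical. A state is $\varphi$-closest to $S$ if it satisfies $\varphi$ and no strictly closer state does. We put $S\models\varphi\would\psi$ iff every $\varphi$-closest state satisfies $\psi$.
\end{definition}

We reserve $\models$ for the original relation and write $\models^{\loc}$ when the local one is used. In either case, $\varphi\might\psi$ says that some $\varphi$-closest state satisfies $\psi$.

\subsection{Some Properties}

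Given $S=(C,V)$ and a valuation $W$, let
\[
S_W=(\{\chi\in C: W\models\chi\},\,W).
\]
This state retains as much of $C$ as $W$ permits.

\begin{proposition}\label{prop:basic}
The relation $\preceq^{\loc}_S$ is a preorder containing $\preceq_S$. For either relation and propositional $\varphi,\omega$:
\begin{itemize}
\item[(a)] if $W\models\varphi$ and every $\varphi$-state at least as close as $S_W$ has valuation $W$, then $S_W$ is $\varphi$-closest;
\item[(b)] if $S$ satisfies $\varphi\wedge\omega$, then it satisfies $\varphi\would\omega$.
\end{itemize}
\end{proposition}

\section{Actual Cause}\label{sec:cause}

We first recall the interventionist definition of actual cause. We then refute the original reduction and state the corrected one.

\subsection{Equational States}

\begin{definition}[Equational state]
A state $S=(C,V)$ is equational if $C$ is a finite set of equations, at most one for each atom. An atom $p$ is endogenous if $C$ contains an equation $\epsilon_p=(p\lequ\theta_p)$ for it; the inputs of $\epsilon_p$ are then its parents. The other atoms of $\Props(C)$ are exogenous. The state is acyclic if the parent relation has no cycle.
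\end{definition}

We write $\Endo(S)$ for the set of endogenous atoms, $\ell_p$ for the literal on $p$ that is true in $V$, and $\eta$ for the conjunction of the $\ell_p$ with $p$ exogenous ($\lambda_S^{\mathit{exo}}$ in \cite{ALLR}). For an acyclic state we fix a linear order of $\Props(C)$ in which parents precede their children. The word `first' always refers to this order.

\begin{example}[Billy and Suzy]
In \cite[Example~3]{ALLR}, Suzy and Billy decide to throw ($sd$, $bd$) and do throw ($st$, $bt$). Suzy hits the bottle ($sh$), which prevents Billy from hitting it ($bh$), and it shatters ($bs$). The state is $S_0=(C_0,V_0)$, where
\begin{align*}
C_0&=\{st\lequ sd,\ bt\lequ bd,\ sh\lequ st,\\
&\qquad bh\lequ(bt\wedge\neg sh),\ bs\lequ(sh\vee bh)\},\\
V_0&=\{sd,bd,st,bt,sh,bs\}.
\end{align*}
It is acyclic, and $\eta=sd\wedge bd$.
\end{example}

\subsection{Interventions and Actual Cause}

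An \emph{intervention} on a set $X\subseteq\Endo(S)$ replaces each $\epsilon_p$ with $p\in X$ by $p\lequ\top$ or by $p\lequ\bot$. To \emph{freeze} a set is to intervene on it with the values it has in $V$. A \emph{term} is a conjunction of literals on distinct atoms, the empty term being $\top$.

\begin{definition}[Actual cause \cite{Halpern15,deLima,ALLR}]
Let $S=(C,V)$ be equational, $\lambda$ a term over $\Endo(S)$, and $\omega$ a propositional formula over $\Props(C)$. We write $\But(S,\lambda,\omega)$ if one can intervene on $\Props(\lambda)$ and freeze some $Z\subseteq\Endo(S)\setminus\Props(\lambda)$ so that every valuation satisfying $\eta$ and the resulting equations falsifies $\omega$.

The term $\lambda$ is an actual cause of $\omega$ at $S$ if $S\models\lambda\wedge\omega$, $\But(S,\lambda,\omega)$ holds, and $\But(S,\lambda',\omega)$ fails whenever the literals of $\lambda'$ form a proper subset of those of $\lambda$.
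\end{definition}

\subsection{Failure of the Original Reduction}

Consider the formula
\[
\AC(\lambda,\omega)\;=\;\lambda\wedge\big((\overline\lambda\wedge\eta)\might\neg\omega\big)\wedge\bigwedge_{\Props(\mu)\subsetneq\Props(\lambda)}\big((\mu\wedge\eta)\would\omega\big),
\]
where $\overline\lambda$ negates each literal of $\lambda$, and $\mu$ ranges over terms, including the empty one. Theorem~12 of \cite{ALLR} asserts that, at an acyclic equational state,
\begin{equation}\label{eq:claim}
\lambda\text{ is an actual cause of }\omega\text{ at }S\quad\text{iff}\quad S\models\AC(\lambda,\omega).
\end{equation}
We take $\lambda$ to be nonempty. Otherwise \eqref{eq:claim} would fail for a trivial reason, since $\AC(\top,\omega)$ holds whenever $\omega$ is false.

\begin{example}[Both implications of \eqref{eq:claim} fail]\label{ex:counter}
Let $V_1=V_0\setminus\{st,sh\}$. It satisfies exactly two equations of $C_0$, which gives the state
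\[
S_1=(\{bt\lequ bd,\ sh\lequ st\},\ V_1).
\]
Take any state that satisfies $\neg sh\wedge\eta$ and is at least as close to $S_0$ as $S_1$ under the original relation. Its base contains $sh\lequ st$, so it falsifies both $sh$ and $st$. It may change no other atom, so its valuation is $V_1$. By Proposition~\ref{prop:basic}(a), $S_1$ is $(\neg sh\wedge\eta)$-closest.

\emph{The formula accepts a non-cause.} The state $S_1$ witnesses $(\neg sh\wedge\eta)\might\neg st$, and $\eta\would st$ holds by Proposition~\ref{prop:basic}(b). Hence $S_0\models\AC(sh,st)$. But after an intervention on $sh$, the variable $st$ is either frozen or governed by $st\lequ sd$, and so stays true. Thus $sh$ is not an actual cause of $st$.

\emph{The formula rejects a cause.} Let $\lambda=sh\wedge bt$ and $\omega=st\wedge(sh\vee bt)$, both true at $S_0$. Setting $sh$ and $bt$ to false falsifies $\omega$. If we intervene on at most one of them, then $st$ and the other stay true, whatever is frozen. So $\lambda$ is an actual cause of $\omega$. Yet $S_1\models\neg\omega$, so the conjunct $(\neg sh\wedge\eta)\would\omega$ of $\AC(\lambda,\omega)$ is false.
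\end{example}

The faulty step in \cite{ALLR} is in the right-to-left part of the proof of Lemma~11. A closest state is compared there with a state built from an intervention. If the latter loses some equations of the former, acyclicity is said to provide a lost equation on whose inputs the two valuations agree. For $S_1$ and $\lambda=sh$, the intervention yields the valuation $V_0\setminus\{sh\}$. The only lost equation is $sh\lequ st$, and the two valuations disagree on its input.

The next proposition determines how far the problem extends. Call an equational state \emph{flat} if each $\theta_p$ has a constant truth value on the valuations satisfying $\eta$.

\begin{proposition}\label{prop:flat}
Let $S=(C,V)$ be an acyclic equational state. Then \eqref{eq:claim} holds for all nonempty terms $\lambda$ over $\Endo(S)$ and all propositional $\omega$ over $\Props(C)$ if and only if $S$ is flat.
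\end{proposition}

\subsection{Reduction to Counterfactuals}

In this subsection $S=(C,V)$ is an acyclic equational state and $\omega$ is a propositional formula over $\Props(C)$.

\begin{definition}[Variants and miracles]
A variant is a valuation $W$ with $V\Delta W\subseteq\Endo(S)$. The set of miracles of a valuation $W$ is
\[
M(W)=\{p\in\Endo(S): W\models\neg\ell_p\wedge\neg\epsilon_p\}.
\]
\end{definition}

For a term $\mu$, the condition $M(W)\subseteq\Props(\mu)$ is expressed by the propositional formula
\[
\gamma_\mu=\bigwedge_{p\in\Endo(S)\setminus\Props(\mu)}(\ell_p\vee\epsilon_p).
\]
The following two lemmas translate interventions and conditionals into statements about miracles.

\begin{lemma}\label{lem:but}
For a term $\lambda$ over $\Endo(S)$, $\But(S,\lambda,\omega)$ holds if and only if some variant $W\models\neg\omega$ has $M(W)\subseteq\Props(\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:might}
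For a term $\mu$ over $\Endo(S)$, the following are equivalent:
\begin{itemize}
\item[(i)] some variant $W\models\mu\wedge\neg\omega$ has $M(W)\subseteq\Props(\mu)$;
\item[(ii)] $S\models^{\loc}(\mu\wedge\eta)\might\neg\omega$;
\item[(iii)] $S\models(\mu\wedge\eta\wedge\gamma_\mu)\might\neg\omega$.
\end{itemize}
\end{lemma}

The idea behind Lemma~\ref{lem:might} is that a miracle outside $\Props(\mu)$ can be undone by changing one atom, which gives a closer state under the local relation. If there is no such miracle, no change can be undone, because the first variable restored would violate its equation at the same input values.

We can now state the corrected theorem. Let $\AC^\gamma(\lambda,\omega)$ be the result of replacing each antecedent $\mu\wedge\eta$ of $\AC(\lambda,\omega)$, including the one with $\mu=\overline\lambda$, by $\mu\wedge\eta\wedge\gamma_\mu$.

\begin{theorem}\label{thm:main}
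Let $S=(C,V)$ be an acyclic equational state, $\lambda$ a nonempty term over $\Endo(S)$, and $\omega$ a propositional formula over $\Props(C)$. The following are equivalent:
\begin{itemize}
\item[(i)] $\lambda$ is an actual cause of $\omega$ at $S$;
\item[(ii)] $S\models^{\loc}\AC(\lambda,\omega)$;
\item[(iii)] $S\models\AC^\gamma(\lambda,\omega)$.
\end{itemize}
\end{theorem}

Item (iii) shows that actual cause is definable in the original language and semantics, although there it is $\gamma_\mu$ that excludes the unwanted states. Item (ii) is nearer to the intention of \cite{ALLR}: the formula is theirs, it mentions no equation, and similarity alone selects the right states.

\begin{example}[Billy and Suzy revisited]
The variant $W=\{sd,bd,bt\}$ falsifies $bs$ and has $M(W)=\{st\}$. Indeed, $sh$ and $bs$ change but obey their equations, while $bh$ violates its equation but keeps its value. Hence $S_0\models^{\loc}\AC(st,bs)$, and Suzy's throw is a cause of the shattering. The state $S_1$ is no longer $(\neg sh\wedge\eta)$-closest, since undoing its miracle $st$ gives a closer state.
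\end{example}

Passing to the local relation has a price. The principle
\[
\big(\triangle\chi\wedge(\varphi\would\psi)\big)\rightarrow\big((\varphi\wedge\triangle\chi)\would\psi\big),
\]
which is validity (6) in \cite[Proposition~1]{ALLR}, is lost. At $S_0$, take $\chi=(sh\lequ st)$, $\varphi=\neg sh\wedge\eta$ and $\psi=st$. Since $sh$ is not a cause of $st$, Theorem~\ref{thm:main} and Proposition~\ref{prop:basic}(b) give $S_0\models^{\loc}\varphi\would\psi$. But $\varphi\wedge\triangle\chi$ forces both $sh$ and $st$ to be false, so $S_1$ is closest for this antecedent, and it falsifies $\psi$.

\section{Conclusion}

The reduction of \cite{ALLR} is correct, for all causes and effects, only at flat states. Its message survives: in finite acyclic Boolean systems, Halpern's actual cause can be defined by Lewisian counterfactuals, provided that the similarity relation or the antecedents exclude unneeded miracles.

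The PSPACE-completeness theorem of \cite{ALLR} does not depend on the reduction, so our counterexample does not affect it. Their QBF test for actual cause is based on $\AC$ and needs one of the two corrections. We leave open the axiomatization of the conditional logic of the local relation.

\appendix
\begin{center}
{\Large\textbf{Appendices}}
\end{center}

\section{Proof of Proposition~\ref{prop:basic}}

\begin{proof}
Reflexivity and the inclusion of $\preceq_S$ are immediate. For transitivity, let $T_i=(D_i,W_i)$ satisfy $T_1\preceq^{\loc}_S T_2\preceq^{\loc}_S T_3$. Then
\[
V\Delta W_3\subseteq V\Delta W_2\subseteq V\Delta W_1,
\]
so wherever $W_1$ and $W_3$ agree, $W_2$ agrees with them. A formula of $C\cap D_1$ on whose inputs $W_1$ and $W_3$ agree therefore belongs to $D_2$, and then to $D_3$.

For (a), $S_W$ is at least as close as any state with valuation $W$, so no such state is strictly closer. For (b), $S$ is strictly closer to itself than any state whose valuation is not $V$, so all $\varphi$-closest states have valuation $V$.
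\end{proof}

\section{Reduction to Counterfactuals}

\subsection{Proof of Lemma~\ref{lem:but}}

\begin{proof}
Given an intervention and a frozen set witnessing $\But(S,\lambda,\omega)$, solve the resulting equations in order, keeping the values of $V$ outside $\Endo(S)$. This gives a variant $W\models\neg\omega$. Each endogenous atom outside $\Props(\lambda)$ is frozen or obeys its original equation, so $M(W)\subseteq\Props(\lambda)$.

Conversely, given such a $W$, set $\Props(\lambda)$ to its values in $W$, and freeze the other endogenous atoms on which $W$ and $V$ agree. The remaining endogenous atoms are changed but are not miracles, so $W$ satisfies their equations. Thus $W$ solves the resulting system. By induction along the order, every solution satisfying $\eta$ agrees with $W$ on $\Props(C)$, and hence falsifies $\omega$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:might}}

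\begin{proof}
To obtain (i) it is enough to find a valuation satisfying $\mu\wedge\eta\wedge\gamma_\mu\wedge\neg\omega$, since resetting the atoms outside $\Props(C)$ then gives the required variant. In particular, (iii) implies (i).

(ii) implies (i). Let $(D,W)$ be $(\mu\wedge\eta)$-closest under the local relation, with $W\models\neg\omega$. Suppose that $p\in M(W)\setminus\Props(\mu)$, and put $W'=W\Delta\{p\}$. Then $W'\models\mu\wedge\eta$ and $V\Delta W'\subsetneq V\Delta W$. Consider any $\epsilon_q\in C\cap D$ on whose inputs $W$ and $W'$ agree. We have $q\neq p$, because $W$ satisfies $\epsilon_q$ but not $\epsilon_p$. So the two valuations agree on all atoms of $\epsilon_q$, and $W'\models\epsilon_q$. Hence $S_{W'}$ is strictly closer than $(D,W)$, a contradiction. Therefore $W\models\gamma_\mu$.

(i) implies (ii) and (iii). For $W$ as in (i), the state $S_W$ satisfies both antecedents and $\neg\omega$. By Proposition~\ref{prop:basic}(a) and the inclusion of $\preceq_S$ in $\preceq^{\loc}_S$, it suffices to show that $W'=W$ whenever
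\[
W'\models\mu\quad\text{and}\quad S_W\preceq^{\loc}_S(D,W').
\]
Since $V\Delta W'\subseteq V\Delta W$, any disagreement between $W$ and $W'$ lies in $V\Delta W\subseteq\Endo(S)$. Suppose that there is one, and let $p$ be the first. Both valuations satisfy $\mu$, so $p\notin\Props(\mu)$ and hence $p\notin M(W)$. As $p\in V\Delta W$, this gives $W\models\epsilon_p$. The valuations agree on the parents of $p$, so the local relation gives $\epsilon_p\in D$. Thus both satisfy $\epsilon_p$ at the same input values, and they agree on $p$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
All three statements require $S\models\lambda$, so assume this. Put $X=\Props(\lambda)$ and
\[
\mathcal M=\{M(W): W\text{ is a variant and }W\models\neg\omega\}.
\]
We show that each statement holds exactly when $X$ is an inclusion-minimal member of $\mathcal M$.

By Lemma~\ref{lem:but}, the two conditions on $\But$ in (i) say that some member of $\mathcal M$ is contained in $X$ and none is properly contained in it. This means that $X$ is a minimal member. The remaining condition $S\models\omega$ then follows: otherwise $\mathcal M$ would contain $M(V)=\emptyset\subsetneq X$.

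For (ii) and (iii), apply Lemma~\ref{lem:might}. If a would-conjunct fails, some member of $\mathcal M$ is properly contained in $X$. Conversely, if a variant $W\models\neg\omega$ has $M(W)\subsetneq X$, the conjunct with $\mu=\bigwedge_{p\in M(W)}\neg\ell_p$ fails. When $\mathcal M$ has no such member, the might-conjunct holds exactly when $X\in\mathcal M$, because $M(W)=X$ already implies $W\models\overline\lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop:flat}}

\begin{proof}
Suppose that $S$ is flat. We claim that $S\models(\mu\wedge\eta)\might\neg\omega$ is also equivalent to item (i) of Lemma~\ref{lem:might}. The argument starting from (i) applies unchanged. For the converse, flatness means that a valuation satisfying $\eta$ satisfies $\epsilon_q$ exactly when it satisfies $\ell_q$. Undoing a miracle therefore breaks no equation, and the state $S_{W'}$ in the proof that (ii) implies (i) is strictly closer under the original relation too. This proves the claim, and the proof of Theorem~\ref{thm:main} now yields \eqref{eq:claim}.

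Suppose that $S$ is not flat. Then some variant gives some $\theta_p$ the value opposite to its value in $V$. Since $p$ does not occur in $\theta_p$, some variant satisfies $\epsilon_p\wedge\neg\ell_p$. Choose such a variant $W$ with $V\Delta W$ inclusion-minimal. A state satisfying $\neg\ell_p$ that is at least as close as $S_W$ under the original relation retains $\epsilon_p$, so by minimality its valuation is $W$. Hence $S_W$ is $(\neg\ell_p\wedge\eta)$-closest, by Proposition~\ref{prop:basic}(a).

Both $V$ and $W$ satisfy $\epsilon_p$ and they differ on $p$, so they differ on a parent $q$ of $p$. Together with Proposition~\ref{prop:basic}(b), this gives $S\models\AC(\ell_p,\ell_q)$. On the other hand, take any variant falsifying $\ell_q$. Its first disagreement with $V$ is a miracle, because the parents of that atom have their actual values. This atom comes no later than $q$, so it is not $p$. By Lemma~\ref{lem:but}, $\But(S,\ell_p,\ell_q)$ fails, and so does \eqref{eq:claim}.
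\end{proof}

\end{document}
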